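# Thermodynamics of a one-pass tape punch: A half-capacity principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long punched tape is to carry $T$ independent messages in succession. Neither the writer nor the receiver keeps records from one message to the next. A writer who ignores the old holes gets less than $\pi^2/6$ nats out of a virgin cell, while one who reads the whole tape before punching gets $\ln(T+1)$. We ask what a writer gets by reading and punching in a *single pass*. The answer is $\frac12\ln T+O(1)$. For every $T$, the one-pass capacity of virgin tape is at most the arithmetic mean of the two classical capacities, and an explicit error-free code comes within $\pi^2/12$ nat per cell of this bound.

To leading order in $T$, the factor one half persists on randomly prepunched tape and for any fixed distance between the reading head and the punch. To come within a constant of $\ln T$ on virgin tape, a distance of order $T$ is necessary and sufficient. Without look-ahead, the same factor governs every finite monotonic medium started in its virgin state.

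---

Carol has one reel of paper tape, and a machine with a reading head mounted at its punch. Every morning she runs the reel through the machine once, adding holes that encode the day's report. Every evening the reel comes back from the receiver. The machine can remember all the cells it has passed that morning, but it cannot see those still on the reel and it cannot back up.

Is the reading head of any use to her? If so, how much of the benefit of knowing the whole tape does it deliver?

The question is prompted by Toffoli's study of used tape [1]. His user owns a unit that can sense holes as well as punch them, yet the holes are taken to be independent at every stage and the punching is done blindly. For a single message on such a tape, sensing on the fly is indeed worthless. By Shannon's theorem on causal side information [9], it is enough to react to the current cell, and only one's action on a blank has any effect. Over many messages, however, each stage can leave correlations for the next to exploit.

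The two extremes are well understood. Rivest and Shamir [2] discovered the logarithmic gain available to a fully informed writer. Wolf, Wyner, Ziv, and Körner [3] showed that the cumulative capacity is $\ln(T+1)$ if the writer or the receiver knows the whole previous state, and that it tends to $\pi^2/6$ if neither does (see also [4]). These models have been extended to multilevel and limited-endurance cells [5]–[8]. Faults sensed during writing are treated in [12], and limited look-ahead for a single message over a memoryless channel in [10]. I have not found the cumulative capacity of a one-pass writer in this literature, nor any bounds on it beyond those inherited from the two extremes.

Section III gives the idea without formal argument. The main statement is at the end of §V.

## I. Orientation

The tape has $n$ cells, each a **blank** or a **hole**. Its initial state $S_0$ has independent holes of density $p$; **virgin** tape has $p=0$. At **stage** $t=1,\dots,T$ a writer adds holes, turning $S_{t-1}$ into $S_t$. A receiver must then recover the $t$th message from $S_t$ alone.

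The messages are uniformly distributed. Let $V_t$ denote the $t$th message together with any private coin tosses of its writer. We assume that $S_0,V_1,\dots,V_T$ are independent. Everyone knows the stage number and the codes, which are agreed in advance. Apart from the tape, nothing is remembered between stages.

A writer has **look-ahead** $d$ if the decision to punch cell $i$ is a function of $V_t$ and of the old contents of cells $1,\dots,i+d$. The case $d=0$ is the **one-pass** writer. No limit is placed on computation or on memory within a stage.

The **cumulative capacity** $C_d(T,p)$ is the supremum of the total message information per cell that can be sent with error probability tending to zero as $n\to\infty$. Here $T$, $d$, and $p$ are held fixed in the limit.

Two other writers serve as benchmarks.

- The **informed** writer sees all of $S_{t-1}$. On virgin tape the cumulative capacity is $\ln(T+1)$ [3].
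- The **blind** writer sees none of it. Lowering the density of blanks from $x$ to $y$ by independent punches conveys $H(y)-(y/x)H(x)$ per cell, where $H$ is the binary entropy [1], [3]. The best total is

$$
B(T,p)=\max_{1-p=x_0\ge x_1\ge\dots\ge x_T\ge0}\ \sum_{t=1}^T\Big[H(x_t)-\frac{x_t}{x_{t-1}}H(x_{t-1})\Big], \tag{1}
$$

where a term with $x_{t-1}=0$ counts as zero.

Since $(H(z)/z)'=\ln(1-z)/z^2$, the $t$th term of (1) equals

$$
x_t\int_{x_t}^{x_{t-1}}\frac{-\ln(1-z)}{z^2}\,dz\ \le\ \int_{x_t}^{x_{t-1}}\frac{-\ln(1-z)}{z}\,dz .
$$

Thus $B(T,p)\le \mathrm{Li}_2(1-p)\le\pi^2/6$. This dilogarithm is the *effective capacity* of [1].

## II. Notation

Logarithms are natural. We write $\bar p=1-p$ and $\eta(x)=-x\ln x$, so that $H(x)=\eta(x)+\eta(\bar x)$. Applied to random variables, $H$ and $I$ denote entropy and mutual information. Two standard devices will be used repeatedly.

**Coding by frames.** Cut the tape into frames of a fixed size. Suppose that at stage $t$ every frame is processed by the same rule, which uses only the frame's old contents and an input symbol $X_t$. Let $Y_t$ be a function of the frame's new contents. Then $\sum_t I(X_t;Y_t)$ nats per frame are achievable, where the informations are computed with independent inputs $X_1,\dots,X_T$.

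To see this, draw the $T$ codebooks independently at random. Averaged over the earlier codebooks and messages, the frames entering stage $t$ are independent and identically distributed. That stage is therefore a memoryless channel, and the coding theorem applies. A union bound over the stages yields one good set of codebooks.

**Describing rare events.** Let $D$ be a discrete random variable with a distinguished value $\emptyset$. Assign weights $\lambda(c)\ge0$ to its other values, allowing the weights to depend on a random variable $Y$. Then

$$
H(D\mid Y)\le \mathbb E\Big[\ln\frac1{\lambda(D)};\,D\ne\emptyset\Big]+\mathbb E\sum_c\lambda(c). \tag{2}
$$

Indeed, give $\emptyset$ weight 1, normalize the weights, and apply Gibbs' inequality and $\ln(1+s)\le s$.

## III. A mail-room dialogue

*Dan is watching Carol thread the reel.*

**Dan:** Why look at the tape at all? If a cell is already a hole, it makes no difference what you do to it.

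**Carol:** It makes a difference to what I do to the *next* cell. Take the cells in pairs. I write in the left cell, and I copy yesterday's left cell into the right one. A pair showing a hole and then a blank must have been punched today.

**Dan:** So the receiver can tell new holes from old.

**Carol:** Yes, and I can choose any of $T$ days for each left cell. That is $\ln T$ per pair.

**Dan:** But half of your holes are bookkeeping. A better code would make them carry news too.

**Carol:** The tape holds at most one bit per cell, so nearly everything I put in has to be destroyed again. A new hole puts in a lot of information when my *decision to punch* was unlikely. It destroys a lot when the *blank* was unlikely.

**Dan:** Then make both unlikely.

**Carol:** Given the cells I have passed, those two events are independent. If the reel is to be used up in $T$ days, the product of their probabilities should be about $1/T$. So I have a single $\ln T$ to divide between writing and erasing, and I need equal amounts of each.

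## IV. What one pass can do

### A. Virgin tape

Carol's code can be improved by not fixing the pairs in advance. Give each blank a **label**, namely the parity of the run of holes immediately before it. The receiver reads off the labels of all the blanks, in order. Call a blank **free** if its label on the old tape is 0.

To write a binary word, punch every blank whose old label is 1, and use the free blanks in order as follows:

- for a 0, spare one free blank;
- for a 1, punch one free blank and spare the next.

Punch any free blanks left over. All of this can be done in one pass. Here are two stages on eight cells, with `o` for a hole.

```
virgin             . . . . . . . .
after 010010       . o . . . o . .
after 100          o o o . . o o .
```

To check the rule, cut the tape after every blank. A piece ending in a blank has odd length if the label is 0, and even length if the label is 1. Each new piece is a union of old ones. It contains exactly one old piece of odd length if a 0 was written, and exactly two if a 1 was written. The new labels therefore spell the word. In particular, the next stage has one free blank for each 0 in the word.

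Define $z_0=1$, and let $z_k$ be the positive root of

$$
z_k=z_{k-1}+1/z_k .
$$

Suppose that $k$ stages remain and there are $N$ free blanks. Use all words in which 0 and 1 occur in the proportions

$$
\pi_0=z_{k-1}/z_k,\qquad \pi_1=1/z_k^2,
$$

and whose length is $m=N/(\pi_0+2\pi_1)$. This leaves $N'=m\pi_0$ free blanks, whatever the message. Up to an error $O(\ln n)$ from rounding and Stirling's formula, the stage conveys

$$
m\big(\eta(\pi_0)+\eta(\pi_1)\big)=N\ln z_k-N'\ln z_{k-1}.
$$

The sum over the stages telescopes to $n\ln z_T$.

Squaring $z_{k-1}=z_k-1/z_k$ gives $z_k^2-z_{k-1}^2=2-z_k^{-2}$. Since $z_k\ge1$, this implies $z_k^2\ge k+1$. Substituting that estimate back gives $z_T^2\ge 2T+1-\ln(T+1)$. Hence, with no decoding errors at all,

$$
C_0(T,0)\ \ge\ \tfrac12\ln\big(2T+1-\ln(T+1)\big). \tag{3}
$$

At $T=15$ this already exceeds $\pi^2/6$, which a blind writer cannot reach with any number of stages.

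### B. Used tape

Random holes spoil many of the labels, so on used tape we count blanks instead. Take frames of $2m$ cells, where $2m\le T$. Let $a$ and $b$ be the numbers of blanks in the front and back halves of a frame before a stage. Given an input bit $X$, the writer proceeds as follows.

- In the front half, if $X=1$, punch the first blank, if there is one.
- In the back half, spare the first $a$ blanks and punch any others.

The number $a$ is known by the time it is needed. The new counts are $a'=\max(a-X,0)$ and $b'=\min(a,b)$. The receiver sets $Y=1$ if $b'>a'$, and $Y=0$ otherwise. Thus $Y=1$ exactly when $X=1$ and $1\le a\le b$.

Let $a_0,b_0$ be the initial counts. At any stage, $b$ is the minimum of $b_0$ and the earlier values of $a$. Since $a$ never increases, $a\le b$ is equivalent to $a\le b_0$. Consequently, if at least $m$ of the $T$ inputs equal 1, the output equals 1 at exactly $\min(a_0,b_0)$ stages.

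Take independent inputs with $\Pr(X_t=1)=2m/T$. By Chebyshev's inequality, the probability that fewer than $m$ of them equal 1 is at most $2/m$. Also,

$$
\mathbb E\min(a_0,b_0)=m\bar p-\tfrac12\mathbb E|a_0-b_0|\ge m\bar p-\sqrt m .
$$

It follows that $\sum_t\Pr(Y_t=1)\ge m\bar p-\sqrt m-2$.

Mutual information is the average divergence of the posterior from the prior. Since $Y_t=1$ forces $X_t=1$, we have $I(X_t;Y_t)\ge\Pr(Y_t=1)\ln(T/2m)$. Coding by frames gives

$$
C_0(T,p)\ge\frac{m\bar p-\sqrt m-2}{2m}\,\ln\frac{T}{2m}.
$$

For large $T$, choose $m=\lceil\ln^2T\rceil$. Then, uniformly in $p$,

$$
C_0(T,p)\ \ge\ \frac{\bar p}{2}\ln T-\bar p\ln\ln T-O(1). \tag{4}
$$

## V. What one pass cannot do

We now allow arbitrary codes. They may leave any correlations whatever among the cells.

### A. Two ledgers

Put $J=\sum_t I(V_t;S_t)$. By Fano's inequality, an asymptotic upper bound on $J/n$ is an upper bound on cumulative capacity. Define the entropy **added** and the entropy **lost** at stage $t$ by

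$$
A_t=H(S_t\mid S_{t-1}),\qquad L_t=H(S_{t-1}\mid S_t,V_t).
$$

The second quantity is erasure in Landauer's sense [11]. It measures what cannot be recovered of the old tape, even by someone who knows which operation was applied.

The variables $V_t$ and $S_{t-1}$ are independent, and together they determine $S_t$. Therefore

$$
I(V_t;S_t)\le I(V_t;S_t\mid S_{t-1})=A_t. \tag{5}
$$

For the same reasons, $H(S_{t-1})=H(S_{t-1},S_t\mid V_t)=H(S_t\mid V_t)+L_t$, so that

$$
I(V_t;S_t)=H(S_t)-H(S_{t-1})+L_t. \tag{6}
$$

Adding (5) and (6) and summing over the stages, we obtain

$$
2J\le H(S_T)-H(S_0)+\sum_{t=1}^T(A_t+L_t). \tag{7}
$$

This holds for every kind of writer. The restriction to one pass enters through a joint bound on $A_t+L_t$.

### B. One cell at a time

Let $d=0$, and fix a stage $t$ and a cell $i$. Let $U$ be the old contents of cells $1,\dots,i-1$. Let $X$ indicate that the writer would punch cell $i$ if it were blank. Then $X$ is a function of $(U,V_t)$, and the new cell is a hole exactly when the old one was a hole or $X=1$. Put

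$$
x=\Pr(S_{t-1,i}\text{ is blank}\mid U),\qquad q=\Pr(X=1\mid U).
$$

Given $U$, the variables $X$ and $S_{t-1,i}$ are independent.

Expand $A_t$ and $L_t$ by the chain rule, from left to right. Dropping some of the conditioning bounds their $i$th terms, respectively, by

$$
H(S_{t,i}\mid U,S_{t-1,i})=\mathbb E[xH(q)],\qquad
H(S_{t-1,i}\mid U,X,S_{t,i})=\mathbb E[qH(x)]. \tag{8}
$$

So the cell contributes at most $\mathbb E\,G(x,qx)$ to $A_t+L_t$, where

$$
G(x,\delta)=xH(\delta/x)+(\delta/x)H(x),\qquad 0\le\delta\le x\le1,
$$

and $G(0,0)=0$.

### C. A concave sum

The second term of $G$ is not concave. This is what allows correlations to increase the erasure, as they do in §IV. *The sum $G$, however, is jointly concave.*

To prove this, put $\psi(x)=\exp(\eta(\bar x)/x)$ and rearrange:

$$
G(x,\delta)=\delta\ln\frac{\psi(x)}{\delta}+x\,\eta\Big(1-\frac\delta x\Big).
$$

The last term is the perspective of a concave function, and hence concave. The function $\delta\ln(y/\delta)$ is jointly concave in $(y,\delta)$ and nondecreasing in $y$. It is therefore enough to show that $\psi$ is concave.

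This fact is familiar from refinements of Carleman's inequality, and has a short proof. We have

$$
\psi=e^{1-\varphi},\qquad \varphi(x)=\sum_{k\ge1}\frac{x^k}{k(k+1)},\qquad \psi''=(\varphi'^2-\varphi'')\,\psi .
$$

The coefficient of $x^j$ in $\varphi'^2$ is

$$
\sum_{k+l=j}\frac1{(k+2)(l+2)}\le\frac{j+1}{2j+4}<\frac{j+1}{j+3},
$$

and the last expression is the coefficient of $x^j$ in $\varphi''$. Thus $\psi''<0$ on $(0,1)$. Concavity of $G$ extends to the boundary by continuity.

### D. Adding up

Keep the cell $i$ fixed. Let $x_t$ be the unconditional probability that it is blank after stage $t$, and put $q_t=1-x_t/x_{t-1}$ (or $0$ if $x_{t-1}=0$). At stage $t$ we have $\mathbb E x=x_{t-1}$ and $\mathbb E[qx]=x_{t-1}-x_t$. Jensen's inequality now gives

$$
\mathbb E\,G(x,qx)\le x_{t-1}H(q_t)+q_tH(x_{t-1}).
$$

The entropy $H(S_T)$ is at most the sum of the entropies of the cells, and $H(S_0)$ equals the corresponding sum. Cell $i$ therefore contributes to the right side of (7) at most

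$$
\Big\{\sum_t x_{t-1}H(q_t)\Big\}+\Big\{H(x_T)-H(x_0)+\sum_t q_tH(x_{t-1})\Big\}.
$$

The first brace equals $\sum_t\eta(x_{t-1}-x_t)+\eta(x_T)-\eta(x_0)$. This is $x_0=\bar p$ times the entropy of a distribution on $T+1$ points, so it is at most $\bar p\ln(T+1)$. The second brace is the sum in (1), so it is at most $B(T,p)$.

(For a blind writer, $q$ does not depend on $U$. Then (6), (8), and the concavity of $H$ give $J\le nB(T,p)$. So $B$ is exactly the blind capacity, as shown in [3] for virgin tape.)

Together with (3) and (4), we have proved the following.

> **Half-capacity principle.** *For every $T\ge1$ and every initial hole density $p$,*
> $$C_0(T,p)\le\tfrac12\big[\bar p\ln(T+1)+B(T,p)\big].$$
> *On virgin tape this bound is the mean of the informed and the blind capacities, and*
> $$\tfrac12\ln\big(2T+1-\ln(T+1)\big)\ \le\ C_0(T,0)\ \le\ \tfrac12\ln(T+1)+\frac{\pi^2}{12}.$$
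> *On used tape, $C_0(T,p)=\frac{\bar p}2\ln T+O(\ln\ln T)$ as $T\to\infty$, uniformly in $p$.*

The two bounds for virgin tape never differ by more than $\pi^2/12\approx.822$ nat. Their difference tends to about $.476$ nat.

The principle also changes the rate at which used tape trades for new. As $T\to\infty$, a used cell has the cumulative capacity of $\bar p$ virgin cells for a one-pass writer. For a blind writer the ratio is $\mathrm{Li}_2(\bar p)/\mathrm{Li}_2(1)$ [1]. At $p=1/2$ these ratios are $.5$ and $.354$.

## VI. Looking ahead

Suppose now that the reading head is $d$ cells ahead of the punch, with $1\le d\le T$. The independence behind (8) is lost, because decisions depend on cells that may themselves be about to change. We recover a bound by grouping the new holes into well-separated bursts.

### A. Bursts

Extend the tape with fictitious cells that are holes from the outset, and cut it into blocks of $d$ cells. The real cells lie in the first $\lceil n/d\rceil$ blocks. Fix a stage, and write $S,S',V$ for $S_{t-1},S_t,V_t$, regarding tape states as sets of holes. What happens in block $j$ depends only on $V$ and on the old contents of blocks $1,\dots,j+1$.

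Call a block **active** if it gains a hole, and let $\alpha_j$ be the probability that block $j$ is active. Put $K_t=\mathbb E|S'\setminus S|$, so that $\sum_j\alpha_j\le K_t$.

A **burst** is a maximal run of consecutive active blocks. Let $D_j$ be the set of new holes in the burst that starts at block $j$, with $D_j=\emptyset$ if none starts there. Let $U_j$ be the old contents of the blocks before $j$. The $D_j$ determine, and are determined by, $S'\setminus S$. Moreover, $U_j$ is determined by $S'$ and $D_1,\dots,D_{j-1}$. The chain rule gives

$$
A_t\le\sum_jH(D_j\mid S),\qquad L_t\le\sum_jH(D_j\mid U_j,S',V), \tag{9}
$$

where $j$ runs from 1 to $\lceil n/d\rceil$.

Fix $j$. For $r\ge1$, let $W_r$ consist of blocks $j,\dots,j+r$. Let $\mathcal F_r$ be the family of subsets of blocks $j,\dots,j+r-1$ that meet each of these $r$ blocks. The following objects depend also on $U_j$, which we suppress.

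- $P_r(u)$ is the conditional probability, given $U_j$, that $S\cap W_r=u$.
- $f_r(V,u)$ is the set of new holes made in blocks $j,\dots,j+r-1$ when $S\cap W_r=u$.
- $q_r(c\mid u)$ is the probability over $V$ that $f_r(V,u)=c$.

Since $V$ is independent of $S$,

$$
\mathbb E\sum_{c\in\mathcal F_r}\sum_uP_r(u)\,q_r(c\mid u)=\Pr(\text{blocks }j,\dots,j+r-1\text{ are all active})\le\alpha_j. \tag{10}
$$

Finally, for $v\subseteq W_r$ define

$$
Z_r(v)=\sum_{c\subseteq v}P_r(v\setminus c)\,d^{-|c|}.
$$

Because $W_r$ has $(r+1)d$ cells,

$$
\sum_vZ_r(v)\le(1+1/d)^{(r+1)d}\le e^{r+1}. \tag{11}
$$

### B. Describing a burst twice

Write $u=S\cap W_r$ and $v=S'\cap W_r$. We apply (2) to the two entropies in (9). For $c\in\mathcal F_r$, the respective weights are

$$
\lambda(c)=2^{-r}q_r(c\mid u),\qquad
\mu(c)=2^{-r}\,\frac{P_r(v\setminus c)\,d^{-|c|}}{Z_r(v)}\ \mathbf 1\{c\subseteq v,\ f_r(V,v\setminus c)=c\}.
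$$

The first depends only on $S$, and the second only on $(U_j,S',V)$. The denominator is almost surely positive, since $u\subseteq v$.

*The total weights.* By (10), $\mathbb E\sum_{\mathcal F_r}\lambda\le2^{-r}\alpha_j$. For $\mu$ we distinguish two cases.

First, we always have $\sum_{\mathcal F_r}\mu\le2^{-r}$. So the event that some block of $W_r$ is active contributes at most $2^{-r}(\alpha_j+\dots+\alpha_{j+r})$ to $\mathbb E\sum_{\mathcal F_r}\mu$.

Second, if no block of $W_r$ is active, then $v=u$ and $Z_r(v)\ge P_r(u)$. On averaging over $u$ and $V$, the factor $P_r(u)$ cancels. This case contributes at most

$$
2^{-r}\,\mathbb E\sum_{c\in\mathcal F_r}\sum_{u\supseteq c}P_r(u\setminus c)\,q_r(c\mid u\setminus c)\le2^{-r}\alpha_j,
$$

again by (10).

Now sum over $r$ and $j$, using $\sum_{r\ge1}(r+1)2^{-r}=3$. All the expected weights together come to at most $5K_t$.

*The logarithms.* Suppose $D_j=c\in\mathcal F_r$. Then block $j+r$ is inactive, so $v$ is the disjoint union of $u$ and $c$, and $f_r(V,u)=c$. Since $r\le|c|$,

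$$
\ln\frac1{\lambda(c)\mu(c)}\le|c|\ln(48dT)+\ln y,
\qquad
y=\frac{(12T)^{-|c|}\,Z_r(u\cup c)}{P_r(u)\,q_r(c\mid u)}.
$$

Given $U_j$, the probability that $D_j=c$ and $S\cap W_r=u$ is at most the denominator of $y$. By (11), therefore,

$$
\mathbb E[y;\,D_j\ne\emptyset]\le\sum_{r\ge1}e^{r+1}\sum_{c\in\mathcal F_r}(12T)^{-|c|}
=\sum_{r\ge1}e^{r+1}\Big[\Big(1+\frac1{12T}\Big)^d-1\Big]^r .
$$

Because $d\le T$, the bracket is at most $d/(6T)$. The series is then at most $e\sum_{r\ge1}(d/2T)^r\le ed/T$. Since $\ln y\le y/e$, the term $\ln y$ contributes at most $d/T$ for each $j$.

Collecting the estimates, and using $\sum_j\mathbb E|D_j|=K_t$, we get

$$
A_t+L_t\le K_t\big(\ln(48dT)+5\big)+\frac{n+d}{T}.
$$

A blank can be punched only once, so $\sum_tK_t\le n\bar p$. Also $H(S_T)\le n\ln2$. Inequality (7) now yields

$$
C_d(T,p)\le\frac{\bar p}2\ln(dT)+\frac{\ln 96+6}{2}<\frac{\bar p}2\ln(dT)+6. \tag{12}
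$$

### C. Using a long look-ahead

In the other direction, cut virgin tape into frames of $d$ cells, numbered modulo $d$. The writer sees a whole frame before punching any of it. Let the **checksum** of a frame be the sum of the numbers of its holes, modulo $d$.

At each of $d$ stages, the input is a uniformly random ordering $\sigma$ of the $d$ residues. The writer punches exactly one blank, chosen so that the new checksum $Y$ comes as early as possible in $\sigma$.

With $b$ blanks there are $b$ attainable checksums. The rank $R$ of $Y$ in $\sigma$ therefore has mean $(d+1)/(b+1)\le d/b$. Comparison with a geometric distribution gives $H(R)\le1+\ln(d/b)$. Given $Y$ and $R$, at most $(d-1)!$ orderings remain, so

$$
I(\sigma;Y)\ge\ln d-H(R)\ge\ln b-1 .
$$

The sum over $b=d,\dots,1$ is $\ln d!-d\ge d(\ln d-2)$. Coding by frames achieves this amount per frame. Combining it with (4), (12), and $C_d\ge C_0$, we arrive at the following.

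> **Look-ahead principle.** *For $1\le d\le T$,*
> $$C_d(T,p)\le\frac{\bar p}2\ln(dT)+6,\qquad C_d(T,0)\ge\ln d-2 .$$
> *In particular, as $T\to\infty$, if $p<1$ is fixed and $d=T^{o(1)}$, then $C_d(T,p)\sim\frac{\bar p}2\ln T$. On virgin tape, $C_d(T,0)=\ln T-O(1)$ if and only if $d/T$ stays bounded away from zero.*

## VII. Other monotonic media

Let a cell have $k$ states, partially ordered, and let a stage raise it to any higher state or leave it alone. The gray levels of a photographic plate are an example. All cells start in the same virgin state. Let $h\ge1$ be the largest number of successive rises possible from that state.

Fu and Han Vinck [6] showed that the informed capacity is the logarithm of the number of possible $T$-stage histories of a cell. This is $h\ln T+O(1)$. A one-pass writer must instead choose the new state of cell $i$ from $V_t$ and the old states of cells $1,\dots,i$.

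For a lower bound, use Carol's pairs on a longest chain of states $0<1<\dots<h$. At every stage, raise the right cell of each pair to the old level of the left cell. The receiver then sees both the old and the new level of every left cell.

Take $h$ periods of $m=\lfloor T/h\rfloor$ stages, and let $n$ be a multiple of $2m$. At each stage of period $l$, raise $n/(2m)$ left cells from level $l-1$ to level $l$. The message selects them by their ranks among the left cells still at level $l-1$, which the writer can count as they pass. Each period carries $(n/2)!/((n/2m)!)^m$ message sequences without error. As $n\to\infty$, the total is $\frac h2\ln m$ per cell.

For an upper bound, note that (7) remains valid. Fix a stage and a cell, and let $U$ again be the old contents of the preceding cells. Given $U$, let $P(s)$ be the law of the old state, and let $q(s'\mid s)$ be the conditional law of the new one. Let $\alpha$ be the probability that the cell changes.

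To bound the cell's term in $A_t$, apply (2) to the variable that equals the new state if the cell changes and $\emptyset$ otherwise. Use the weights $q(s'\mid s)$ for $s'\ne s$. To bound its term in $L_t$, do the same with the old state. Here give weight $P(s)$ to each state $s$ that the writer would change, given $(U,V_t)$, and weight zero to the others.

Each system of weights has expected total $\alpha$. The cell therefore contributes at most

$$
2\alpha+\mathbb E\sum_{s\ne s'}P(s)q(s'\mid s)\ln\frac1{P(s)q(s'\mid s)}\ \le\ \alpha(\ln T+2)+\frac{k^2}{T}
$$

to $A_t+L_t$, where we used $\ln(1/w)\le\ln T+1/(Tw)$. Over all stages, the values of $\alpha$ for one cell add up to at most $h$. Since $H(S_T)\le n\ln k$, inequality (7) gives the upper bound below.

> **General half-capacity principle.** *For such a medium and every $T\ge h$, the one-pass cumulative capacity $C$ satisfies*
> $$\frac h2\ln\Big\lfloor\frac Th\Big\rfloor\ \le\ C\ \le\ \frac h2\ln T+h+\frac{k^2+\ln k}{2}.$$

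## VIII. Conclusions

Reusing a monotonic medium requires erasing information at nearly the rate at which it is written. An informed writer can make one hole do both jobs in full. A one-pass writer has to divide each hole between them. As a result, the one-pass cumulative capacity per cell is

- $\frac12\ln T+O(1)$ on virgin tape;
- $\frac{\bar p}2\ln T+O(\ln\ln T)$ on tape with independent initial holes of density $p$;
- $\frac h2\ln T+O(1)$ on any fixed finite monotonic medium of height $h$, started in its virgin state.

On tape, a look-ahead of $T^{o(1)}$ cells leaves the leading term unchanged.

Three finer points are not settled here. On virgin tape, $C_0(T,0)-\frac12\ln T$ is located only asymptotically between $\frac12\ln2$ and $\pi^2/12$. On used tape, the $\ln\ln T$ term may be an artifact of the code. For look-ahead $d=T^\omega$ with $0<\omega<1$, the coefficient of $\ln T$ on virgin tape is shown only to lie between $\max(\frac12,\omega)$ and $\frac{1+\omega}2$.
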